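# On the Cost of Long Paths in Universal Machine Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal translation system is trained on the edges of a graph of languages and must then translate between every pair. Under an encoder-decoder generative model, Zhao, Hu and Risteski (2020) showed that any connected graph suffices. Their corpus size per edge grows polynomially with the diameter of the graph and quadratically with the inverse error.

We show that, in the same model, the polynomial factor can be replaced by a logarithm. For an encoder class of metric entropy $h$ and $K$ languages, $O(h(\log^2 (2h)+\log K)/\epsilon)$ sentences per edge bring the statistical error below $\epsilon$ for every pair. The guarantee holds for all encoders at once, and its dependence on their training errors is optimal.

For encoders that fit the corpora exactly, we obtain matching upper and lower bounds in terms of percolation times. They determine the minimax error of the worst pair on every graph with a linear number of equally large corpora. For finite classes, they also determine the minimax probability that a sentence is mistranslated between some pair, on every graph and for all corpus sizes.

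## 1 Introduction

Parallel text exists for few pairs of languages, so multilingual systems must translate between pairs that were never seen together. Zhao, Hu and Risteski (2020), henceforth ZHR, gave a model in which this is provably possible. Each sentence is decoded from a shared semantic space, and the decoders belong to a group of Lipschitz maps. Their main theorem bounds the error on each edge of the translation graph and then adds these errors along a path. The resulting bound suggests that graphs with long paths need far more data. This leaves two questions:

1. *Must the corpus size grow polynomially with the distance between two languages?*
2. *Which property of the translation graph determines the best possible error?*

The answer to the first question is no. All corpora draw their meanings from one distribution. We show that the group structure then confines the statistical errors of all edges to one small set of meanings, which is paid for only once.

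**Theorem 1.1 (Sample complexity, informal).** *With $n$ sentences per edge, the error between any two languages is at most the accumulated training and discretization error plus $O(h(\log^2(2h)+\log K)/n)$.*

For the second question, let each edge open at an exponential time whose rate is its corpus size.

**Theorem 1.2 (Optimal rates, informal).** *For groups of size $2^b$, no learner can guarantee an error smaller in order than $b$ times the expected time at which the relevant languages become connected, capped at a constant. Empirical risk minimization attains this rate for the worst pair on sparse graphs with equal corpora, and for simultaneous translation on all graphs.*

The formal statements are Theorems 3.1 and 4.1–4.3. The table lists corpus sizes per edge that suffice for error $\epsilon$ across a path graph with $m$ edges. Constants depending on the confidence, the radius and the Lipschitz constant are suppressed. The last two rows concern expected error, and $b$ is the height of the class (Section 4.1).

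| Encoders | Argument | Sentences per edge |
|---|---|---|
| Small training error | ZHR, as stated (see Section 3.2) | $m^2(h+\log m)/\epsilon^2$ |
| Small training error | Standard fast rate on each edge | $m^2(h+\log m)/\epsilon$ |
| Small training error | **Theorem 4.1** | $h(\log^2(2h)+\log m)/\epsilon$ |
| Exact fit | Li (2026) on each edge, with a union bound | $mb/\epsilon$ |
| Exact fit | **Theorem 4.2**, optimal | $b\log(2m)/\epsilon$ |

**Notation and Setup.** Let $\mathcal Z\subset\mathbb R^d$ be compact, with $\|z\|\le M$ on $\mathcal Z$. Let $\mathcal F$ be a group of $\rho$-Lipschitz bijections of $\mathcal Z$, where $\rho\ge1$. These are the assumptions of ZHR with the domain made explicit, since a bijection of all of $\mathbb R^d$ cannot be bounded. We write $fz$ for $f(z)$.

The covering number $\mathcal N(\mathcal F,r)$ uses closed sup-norm balls centred in $\mathcal F$. By Arzelà–Ascoli, the closure of $\mathcal F$ is a compact group with the same Lipschitz bound and no larger covering numbers. We therefore assume that $\mathcal F$ is compact. The letters $C,c$ denote positive absolute constants.

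The $K\ge2$ languages are the vertices of a connected graph $H$. Language $u$ has a true encoder $\mathbf E_u\in\mathcal F$ and decoder $\mathbf D_u=\mathbf E_u^{-1}$. The corpus of an edge $e=uv$ consists of the pairs $(\mathbf D_uz,\mathbf D_vz)$ for $z$ in a hidden sample $S_e$ of size $n_e\ge1$. All hidden points are drawn independently from a distribution $\mathcal D$ on $\mathcal Z$. We write $\mathcal D[\varphi]$ and $S[\varphi]$ for population and sample means.

For learned encoders $E_u\in\mathcal F$, the translation error is
$$\varepsilon(u,v)=\mathbb E_{z\sim\mathcal D}\|E_v^{-1}E_u\mathbf D_uz-\mathbf D_vz\|^2 .$$
The training error $\widehat\varepsilon_e$ is the same average over $S_e$, for either orientation of $e$. Encoders are *consistent* if all training errors vanish. The true encoders are consistent, so the consistent encoders are exactly the empirical risk minimizers. We also use the *simultaneous error*
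$$\mathrm{Err}=\mathcal D\{z:\ E_v^{-1}E_u\mathbf D_uz\ne\mathbf D_vz\ \text{ for some }u,v\}.$$

Finally, give each edge $e$ an independent Poisson clock of rate $n_e$, and open the edge at its first ring. Let $T_{uv}$ be the time at which open edges join $u$ to $v$, and $T_H$ the time at which they connect $H$. Put $\tau(u,v)=\mathbb ET_{uv}$ and $\tau(H)=\mathbb ET_H$. By independent increments, either time $T$ satisfies
$$\Pr(T>s+t)\le\Pr(T>s)\Pr(T>t).\tag{1}$$
If $\lambda$ is the minimum cut of $H$ with capacities $n_e$, then
$$1/\lambda\le\max_{u,v}\tau(u,v)\le\tau(H)\le 2\log K/\lambda.\tag{2}$$
Indeed, some edge of a minimum cut must open, and $j\ge2$ open clusters merge at total rate at least $j\lambda/2$.

## 2 Related Work

**Theory of Translation.** Al-Shedivat and Parikh (2019) study zero-shot consistency under agreement-based training, and Goldwasser et al. (2022) study translation without parallel text. To our knowledge, the dependence on the graph in the theorem of ZHR has not been improved before.

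**Learning Group Elements.** The closest work is Li (2026), which treats what is here a single edge with an exact fit. For actions with finite orbits, and for linear groups, Li bounds the expected error of every consistent learner by the height of the action divided by $n+1$. We reuse that leave-one-out argument in Section 4.4, at a positive scale. Percolation lower bounds are familiar in group synchronization, where an edge carries a noisy observation of a group element (Abbe et al., 2017; Abbe and Boix, 2018; Polyanskiy and Wu, 2018). Our lower bound is an erasure argument of the same kind. Our main contribution is the upper bounds.

**Sampling and Sparsification.** The idea of discarding a small set so that the rest is easy to sample appears in Dunagan and Vempala (2004). Our Lemma 4.2 is a nonlinear counterpart of the coherence-reducing reweighting of Cohen et al. (2015). Its Gaussian shift plays the role of the dual Sudakov estimates in Jambulapati et al. (2023). We apply it through a PAC-Bayesian lower-tail argument, as Oliveira (2016) does for quadratic forms.

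Section 4.5 follows the strategy of deleting few coordinates and then counting light codewords, due to Khanna, Putterman and Sudan (2024) and based on the cut counting of Karger (1999). Counting subproducts of group elements is a standard device, used for sparsification by Hsieh et al. (2025).

## 3 Impossibility Theorems

We first identify two costs that any upper bound must pay. One comes from missing data and the other from training error.

### 3.1 A Lower Bound on Every Graph

**Theorem 3.1 (Lower bound).** *Let $\mathcal Z$ be the ball of radius $M$ in $\mathbb R^b$, and let $\mathcal F$ be the group of $2^b$ diagonal sign matrices. Draw the true encoders independently and uniformly. Fix $H$ and the sizes $n_e$. The following hold for every learner, even a randomized one that returns arbitrary translators.*

1. *For every $u\ne v$ there is a $\mathcal D$ such that $\mathbb E\,\varepsilon(u,v)\ge\frac{M^2}{8}\min\{1,b\,\tau(u,v)\}$. With probability at least $1/16$, the error is at least half of this bound.*
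2. *For every $\delta\le1/16$ there is a $\mathcal D$ such that, with probability greater than $\delta$,*
$$\mathrm{Err}\ge c\min\Big\{1,\ b\,\tau(H)+\frac{\log(1/\delta)}{\lambda}\Big\}.$$

By averaging, each assertion also holds for some fixed choice of true encoders.

*Proof.* Let $q\le 1/(2b)$. Give mass $q/2$ to each point $\pm M\mathbf e_i$ and the remaining mass to $0$. Call an edge *$i$-open* if its sample contains $\pm M\mathbf e_i$. This is visible from the corpus. For fixed $i$, the edges are independently $i$-closed, with probabilities $(1-q)^{n_e}\ge\exp(-2qn_e)$.

Suppose $u$ and $v$ lie in different $i$-open clusters. Negate the $i$th sign of every encoder in the cluster of $v$, and negate every hidden point $\pm M\mathbf e_i$ on the edges inside that cluster. This involution preserves the joint law, all corpora, and $\mathbf D_u$. So for $z=\pm M\mathbf e_i$, the target $\mathbf D_vz$ is uniform on $\{\pm M\mathbf e_i\}$ given the corpora and the input $\mathbf D_uz$. Any prediction has conditional squared error at least $M^2$, and is wrong with probability at least $1/2$.

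Let $T$ be $T_{uv}$ or $T_H$, with mean $\tau$. By (1), $\tau\le t\sum_{j\ge0}\Pr(T>t)^j$, which gives $\Pr(T>t)\ge1-t/\tau$. Take $q=\min\{\tau/4,1/(2b)\}$. Then $\Pr(T>2q)\ge1/2$ and $bq\ge\min\{1,b\tau\}/4$.

For part 1, project the predictions onto $\mathcal Z$, which cannot increase the error. The points $\pm M\mathbf e_i$ contribute at most $4M^2bq$ to it, and at least $M^2bq/2$ in expectation. They therefore contribute at least $M^2bq/4$ with probability at least $1/16$.

For part 2, whenever the $i$-open graph is disconnected, choose $u,v$ in different clusters. The points $\pm M\mathbf e_i$ contribute at most $bq$ to $\mathrm{Err}$, and at least $bq/4$ in expectation. Thus $\mathrm{Err}\ge bq/8$ with probability at least $1/8$.

Alternatively, use only $i=1$, with $q=\min\{1/2,\log(1/(4\delta))/(2\lambda)\}$. A minimum cut is then $1$-closed with probability at least $4\delta$, so $\mathrm{Err}\ge q/2$ with probability at least $2\delta$. The better of the two distributions gives the claim. ∎

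### 3.2 Accumulation of Training Errors

**Proposition 3.1.** *Let $\mathcal F$ be the rotations of the unit circle, and let $H$ be a path from $u$ to $v$. For any $\alpha_e\ge0$ with $\sum_e\alpha_e\le\pi$, there are encoders such that, on every sample,*
$$\widehat\varepsilon_e\le\alpha_e^2\quad\text{for all }e,\qquad \varepsilon(u,v)\ge\frac4{\pi^2}\Big(\sum_e\alpha_e\Big)^2.$$

*Proof.* Let the true encoders be the identity, and let the angle of the learned encoder increase by $\alpha_e$ across $e$. A rotation by $\alpha\in[0,\pi]$ moves every point by $2\sin(\alpha/2)\in[2\alpha/\pi,\alpha]$. ∎

**Remark.** Theorem 4.1 of ZHR concludes $\varepsilon(u,v)\le2\rho^2\sum_e\epsilon_e$ from $\widehat\varepsilon_e\le\epsilon_e$ and large corpora. With $m\ge5$ edges and $\alpha_e=\pi/m$, this would give $4\le2\pi^2/m$, which is false. Their proof uses a bound on a squared norm as a bound on the norm. It goes through once the sum is replaced by $(\sum_e\sqrt{\epsilon_e})^2$, and the factor $m^2$ in the first row of our table then becomes $m^4$.

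**What Can Be Avoided?** Proposition 3.1 concerns errors that are visible on the training data and can be removed by better optimization. The error due to missing data is much smaller. On a path with $m$ edges and equal corpora, $\tau(u,v)=(1+\frac12+\dots+\frac1m)/n$, so Theorem 3.1 forces only a logarithm. We now show that this is the right order.

## 4 Sample Complexity with a Shared Semantic Space

### 4.1 Reduction to the Semantic Space

Define
$$d_{\mathcal F}(x,y)=\sup_{f\in\mathcal F}\|fx-fy\|,\qquad \ell_g(z)=d_{\mathcal F}(gz,z).$$
The metric $d_{\mathcal F}$ is $\mathcal F$-invariant and at most $2M$. For every $f\in\mathcal F$, it lies between $\|fx-fy\|$ and $\rho\|fx-fy\|$. Invariance gives
$$\ell_{g^{-1}}=\ell_g,\qquad \ell_{fg}\le\ell_f+\ell_g,\qquad |\ell_f(z)-\ell_g(z)|\le d_{\mathcal F}(fz,gz).\tag{3}$$

Put $g_u=E_u\mathbf D_u$. The translation error at $z$ is $\eta_{uv}(z)=\|E_v^{-1}g_uz-E_v^{-1}g_vz\|$, so
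$$\eta_{uv}(z)\le d_{\mathcal F}(g_uz,g_vz)=\ell_{g_v^{-1}g_u}(z)\le\rho\,\eta_{uv}(z).\tag{4}$$
In particular, the encoders are consistent exactly when $g_v^{-1}g_u$ fixes every point of $S_{uv}$, for each edge $uv$.

**Definition 4.1 (Height).** For $s\ge0$, let $b(s)$ be the largest $k$ for which there are points $z_1,\dots,z_k$ and maps $f_1,\dots,f_k\in\mathcal F$ with $\ell_{f_i}(z_i)>s$ and $f_iz_j=z_j$ for $j\ne i$.

The number $b(0)$ is the classical height of the action.

**Proposition 4.1.** *We have $b(2\rho r)\le\log_2\mathcal N(\mathcal F,r)$. Also, $b(0)\le\log_2|\mathcal F|$ for finite groups, and $b(0)\le d$ for linear groups.*

*Proof.* Consider the $2^k$ products $f_1^{a_1}\cdots f_k^{a_k}$ with $a_i\in\{0,1\}$. If two products $p,p'$ first differ at index $i$, then $d_{\mathcal F}(pz_i,p'z_i)=\ell_{f_i}(z_i)>s$. Hence $\|p-p'\|_\infty>s/\rho$, which proves the first two bounds. For a linear group, no $z_i$ lies in the span of the others. ∎

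### 4.2 Main Result: Translation along Arbitrarily Long Paths

**Theorem 4.1 (Sample complexity).** *Fix $r>0$ and $\delta\in(0,1)$, and let $h=1+\log\mathcal N(\mathcal F,r)$. With probability at least $1-\delta$, the following holds for all encoders in $\mathcal F$, all $u\ne v$, and all paths $\mathcal P$ from $u$ to $v$:*
$$\varepsilon(u,v)\le C\rho^2\Big(\sum_{e\in\mathcal P}\big(\sqrt{\widehat\varepsilon_e}+r\big)\Big)^2+C\rho^2M^2\,\frac{h\big(\log^2(2\rho h)+\log(K/\delta)\big)}{\min_{e\in\mathcal P}n_e}.$$

**Remark.** The second term contains no sum over the path. Compare this with a standard fast rate on each edge followed by the triangle inequality, which gives
$$\varepsilon(u,v)\le C\bigg(\sum_{e\in\mathcal P}\Big(\rho\sqrt{\widehat\varepsilon_e}+\rho r+M\sqrt{\frac{h+\log(K/\delta)}{n_e}}\Big)\bigg)^2.\tag{5}$$
Step 3 of Appendix A.2 includes a proof of (5). Both bounds hold together, so (5) remains available for very short paths.

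Let $H$ have diameter $\Delta$. Take $r=c\sqrt\epsilon/(\rho\Delta)$, and suppose the training errors are at most $r^2$. Theorem 4.1 then gives error $\epsilon$ for every pair as soon as
$$n_e\ge C\rho^2M^2\,\frac{h\big(\log^2(2\rho h)+\log(K/\delta)\big)}{\epsilon}.$$
The bound (5) needs order $\Delta^2M^2(h+\log(K/\delta))/\epsilon$ sentences, with the same $h$. In our bound the diameter enters only through the covering scale. This costs a logarithm for parametric classes and nothing for finite ones.

For constant $\rho$, the training-error term is optimal by Proposition 3.1. For constant $\rho$ and small constant $\delta$, Theorem 3.1 on a path shows that the second term is optimal apart from the summand $\log^2(2\rho h)$.

### 4.3 Proof of the Theorem

**A Common Exceptional Set.** The essential feature of the next lemma is that the set $A$ depends neither on the map $g$ nor on the sample.

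**Lemma 4.1.** *Let $r,h$ be as in Theorem 4.1, let $n\ge1$, and let $\delta\in(0,1)$. There is a Borel set $A\subseteq\mathcal Z$ with*
$$\mathcal D(A^c)\le C\rho^2h\,\frac{\log^2(2\rho h)+\log(1/\delta)}{n}$$
*such that an i.i.d. sample $S$ of any fixed size $n'\ge n$ satisfies, with probability at least $1-\delta$,*
$$\mathcal D[\ell_g^2\mathbf 1_A]\le C\big(S[\ell_g^2]+\rho^2r^2\big)\qquad\text{for all }g\in\mathcal F.$$

To find $A$, we observe a Haar-random map in Gaussian noise and lower the weight of the points at which it is hard to estimate. Invariance makes these points the same for every map. The next lemma records the outcome.

**Lemma 4.2.** *Suppose $\mathcal D$ has finite support $\mathcal Z_0$. Let $\theta>0$ and $\Lambda=6\rho^2h$. There are functions $w:\mathcal Z_0\to[0,1]$ and $\beta:\mathcal Z_0\to[0,\theta]$ with*
$$\mathcal D[\beta]\le\Lambda,\qquad\mathcal D(w<1)\le\Lambda/\theta,$$
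*and probability measures $Q_g^\gamma$ on $\mathcal F$, for $g\in\mathcal F$ and $0<\gamma\le h/r^2$, with the following property. Writing $X_g=\sqrt w\,\ell_g$, we have for every $z\in\mathcal Z_0$*
$$\mathrm{KL}(Q_g^\gamma\,\|\,Q_{\mathrm{id}}^\gamma)\le\frac\gamma2\,\mathcal D[X_g^2],\qquad \mathbb E_{f\sim Q_g^\gamma}\big(X_f(z)-X_g(z)\big)^2\le\frac{\beta(z)}\gamma.\tag{6}$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 4.1.* For each value $n$ among the corpus sizes, let $A_n$ be the set given by Lemma 4.1 with failure probability $\delta/K^4$. With probability at least $1-\delta$, the conclusion of the lemma holds for every such $n$ and every $S_e$ with $n_e\ge n$.

On this event, fix encoders and a path $\mathcal P$. Let $n=\min_{e\in\mathcal P}n_e$ and $A=A_n$. For an edge $e=u'v'$ of the path, put $\ell_e(z)=d_{\mathcal F}(g_{u'}z,g_{v'}z)$. By (4), $S_e[\ell_e^2]\le\rho^2\widehat\varepsilon_e$, and so
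$$\mathcal D[\ell_e^2\mathbf 1_A]^{1/2}\le C\rho\big(\sqrt{\widehat\varepsilon_e}+r\big).$$
On $A$ use $\eta_{uv}\le\sum_{e\in\mathcal P}\ell_e$, and off $A$ use $\eta_{uv}\le2M$. Minkowski's inequality gives
$$\varepsilon(u,v)\le\Big(\sum_{e\in\mathcal P}\mathcal D[\ell_e^2\mathbf 1_A]^{1/2}\Big)^2+4M^2\mathcal D(A^c),$$
and the theorem follows. ∎

### 4.4 Extension to Sharp Rates for Consistent Encoders

For exact minimizers we can remove the term $\log^2(2\rho h)$ and use all paths together.

**Theorem 4.2 (Sample complexity, consistent encoders).** *Let $n=\min_en_e$. For all $u,v$ and $s\ge0$,*
$$\mathbb E\sup_{\text{consistent encoders}}\varepsilon(u,v)\le K^2s^2+32M^2\,b(s)\Big(\tau(u,v)+\frac1n\Big).$$

*Proof.* Write $b=b(s)$. The cases $b=0$ and $b=\infty$ are immediate, so assume $1\le b<\infty$. Say that a sample *pins* $z$ if every $g$ that fixes the sample pointwise has $\ell_g(z)\le s$. Let $p_k(z)$ be the probability that $k$ independent points fail to pin $z$.

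Among any $k+1$ points, those not pinned by the others satisfy Definition 4.1, so there are at most $b$ of them. Exchangeability gives $\mathcal D[p_k]\le b/(k+1)$. Let $\kappa(z)$ be the least $k\ge1$ with $p_k(z)\le1/8$, or $\infty$ if there is none. Then
$$\mathcal D(\kappa>y)\le8b/y\qquad\text{for all }y>0.\tag{7}$$
This is trivial for $y<1$, and otherwise follows from Markov's inequality for $p_{\lfloor y\rfloor}$.

Fix $z$ with $\kappa=\kappa(z)\le n$. A sample pins $z$ whenever one of its blocks does. Hence
$$p_{n_e}(z)\le8^{-\lfloor n_e/\kappa\rfloor}\le\exp(-n_e/\kappa).$$
The samples are independent, so the set of edges that pin $z$ stochastically dominates the set of edges open at time $1/\kappa$. If pinning edges join $u$ to $v$, then (4) gives $\eta_{uv}(z)\le Ks$ for all consistent encoders. The probability that they do not, averaged over $z$, is at most
$$\mathcal D(\kappa>n)+\mathbb E_{z\sim\mathcal D}\Pr\big(T_{uv}>1/\kappa(z)\big)\le\frac{8b}n+8b\,\mathbb ET_{uv}.$$
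Here we used Fubini and (7) with $y=1/T_{uv}$. In that case the squared error is at most $4M^2$. ∎

**Remark.** Suppose all corpora have size $n$ and $H$ has at most $aK$ edges. Some vertex has degree at most $2a$, so $\max_{u,v}\tau(u,v)\ge1/(2an)$. Over classes with $b(0)\le b$, Theorems 3.1 and 4.2 show that the minimax value of $\max_{u,v}\mathbb E\,\varepsilon(u,v)$ is
$$\Theta_a\Big(M^2\min\big\{1,\ b\max_{u,v}\tau(u,v)\big\}\Big).$$

This can reverse the ranking of graphs by diameter. A balanced binary tree has diameter $\Theta(\log K)$ and $\max\tau=\Theta(\log\log K/n)$. A square grid has diameter $\Theta(\sqrt K)$, yet $\max\tau=\Theta(1/n)$. The latter is the usual Peierls estimate: at most $C^j$ minimal cuts with $j$ edges separate two given vertices, so $\Pr(T_{uv}>t)\le\sum_{j\ge1}(C\exp(-nt))^j$.

### 4.5 Extension to Arbitrary Graphs and Corpus Sizes

In a dense graph, each corpus may be too small to pin anything while the corpora together still determine the translators. For finite classes, the next theorem covers this regime too.

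**Theorem 4.3 (Sample complexity, simultaneous translation).** *Let $\mathcal F$ be finite, with $b=\log_2|\mathcal F|\ge1$. With probability at least $1-\delta$, all consistent encoders satisfy*
$$\mathrm{Err}\le26\,b\,\tau(H)+\frac{2\log(1/\delta)}\lambda .$$

This matches part 2 of Theorem 3.1 on every graph and for all corpus sizes. Since $\varepsilon(u,v)\le4M^2\,\mathrm{Err}$, it also determines the minimax error of the worst pair within a factor $O(\log K)$, by (2).

The proof needs a bound on the number $N(t)$ of open clusters at time $t$, which is proved in Appendix A.

**Lemma 4.3.** *For every integer $k\ge0$, $\Pr(N(t)>k)\le\Pr(T_H>t/2)^k$.*

We also use two facts of Edmonds (1970). Let $R$ be monotone and submodular on a finite set $A$, with $R(\emptyset)=0$. Let $P_R=\{x\ge0:x(B)\le R(B)\text{ for all }B\subseteq A\}$, where $x(B)=\sum_{z\in B}x(z)$.

- For $y\ge0$, the maximum of $x(A)$ over $x\in P_R$ with $x\le y$ equals $\min_{B\subseteq A}\{R(B)+y(A\setminus B)\}$.
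- Every $x\in P_R$ with $x(A)=R(A)$ is a convex combination of greedy vectors. The greedy vector of an ordering $z_1,z_2,\dots$ of $A$ has entries $R(\{z_1,\dots,z_i\})-R(\{z_1,\dots,z_{i-1}\})$.

*Proof of Theorem 4.3.* Whether $gz=g'z$ depends on $z$ only through its stabilizer. We may therefore assume that $\mathcal D$ has finite support.

**Choosing the exceptional set.** Let $\mathcal F_B$ be the pointwise stabilizer of $B$, and put $R(B)=\log_2[\mathcal F:\mathcal F_B]$. This is the entropy of $(Gz)_{z\in B}$ for uniform $G$, so it is monotone and submodular. Set $\theta=1/(24\tau(H))$, and choose a subset $A$ of the support that maximizes $\theta\mathcal D(A)-R(A)$. Comparison with the whole support and with each $B\subseteq A$ gives
$$\mathcal D(A^c)\le b/\theta,\qquad R(B)+\theta\mathcal D(A\setminus B)\ge R(A).$$

For an ordering $z_1,z_2,\dots$ of $A$, let $m_i=m(z_i)$ be the size of the orbit of $z_i$ under the stabilizer of its predecessors. The greedy vector has entries $\log_2m_i$, and these sum to at most $b$. Edmonds' facts, with $y=\theta\mathcal D$, give a random ordering such that
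$$\mathbb E\log_2m(z)\le\theta\,\mathcal D(z)\qquad\text{for every }z\in A.\tag{8}$$

**Counting configurations.** Fix a root $o$. Multiplying every $g_v$ on the left by $g_o^{-1}$ preserves all equalities $g_uz=g_vz$, so assume $g_o=\mathrm{id}$. A *configuration* is a tuple of restrictions $\mathbf g=(g_v|_A)_v$ with this normalization. Define
$$\Phi_z(\mathbf g)=\sum_{e=uv}n_e\mathbf 1\{g_uz\ne g_vz\},\qquad\Phi(\mathbf g)=\sum_{z\in A}\mathcal D(z)\Phi_z(\mathbf g).$$
We claim that
$$\sum_{\mathbf g}\exp(-\Phi(\mathbf g)/2)\le2^b.\tag{9}$$
By (8) and Jensen's inequality, it suffices to bound $\sum_{\mathbf g}\prod_i\exp(-t_i\Phi_{z_i}(\mathbf g))$ by $2^b$ for each fixed ordering, where $t_i=\log_2m_i/(2\theta)$.

We use the random-cluster expansion of Fortuin and Kasteleyn (1972). For each $i$, take an independent copy of the open graph at time $t_i$. Then $\exp(-t_i\Phi_{z_i}(\mathbf g))$ is the probability that $v\mapsto g_vz_i$ is constant on the clusters of the $i$th copy.

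Given these graphs, count the configurations that have this property for all $i$, by choosing the values at $z_1,z_2,\dots$ in turn. Once the earlier values of $g_v$ are fixed, $g_vz_i$ has at most $m_i$ possibilities. Only one choice is made per cluster, and none in the cluster of the root. Hence
$$\sum_{\mathbf g}\prod_i\exp(-t_i\Phi_{z_i}(\mathbf g))\le\prod_i\mathbb E\,m_i^{N(t_i)-1}.$$

Factors with $m_i=1$ equal $1$, and there are at most $b$ others. For those, $t_i/2=2\tau(H)\cdot3\log_2m_i$. Markov's inequality and (1) give
$$\Pr(T_H>t_i/2)\le2^{-\lfloor3\log_2m_i\rfloor}\le m_i^{-2}.$$
By Lemma 4.3, each such factor is at most $\sum_{k\ge0}m_i^{k}m_i^{-2k}\le2$. This proves (9).

**Conclusion.** A fixed configuration satisfies the constraints from all sample points in $A$ with probability at most $\exp(-\Phi(\mathbf g))$. By (9), the probability that some configuration with $\Phi\ge y$ does so is at most $2^b\exp(-y/2)$. Take $y=2b+2\log(1/\delta)$.

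If the points $g_vz$ are not all equal, then $\Phi_z\ge\lambda$. So with probability at least $1-\delta$, all consistent encoders have $\mathrm{Err}\le b/\theta+y/\lambda$. The bound $1/\lambda\le\tau(H)$ finishes the proof. ∎

## 5 Discussion and Conclusion

In the encoder-decoder model, training errors accumulate along a path, while the error due to finite data grows only logarithmically. For consistent encoders, percolation times give the optimal dependence on the graph in the two settings above.

Some gaps remain. We do not know whether the summand $\log^2(2\rho h)$ in Theorem 4.1 is needed. The covering scale still shrinks with the path length, which can cost a polynomial factor for nonparametric classes. On dense graphs, the error of the worst single pair is determined only within a factor $O(\log K)$, and only for finite classes. Our results concern the deterministic model of ZHR and do not cover its randomized extension.

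## References

- Abbe, E. and Boix, E. An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227, 2018.
- Abbe, E., Massoulié, L., Montanari, A., Sly, A., and Srivastava, N. Group synchronization on grids. arXiv:1706.08561, 2017.
- Al-Shedivat, M. and Parikh, A. P. Consistency by agreement in zero-shot neural machine translation. arXiv:1904.02338, 2019.
- van den Berg, J. and Kesten, H. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 1985.
- Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Dunagan, J. and Vempala, S. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68, 2004.
- Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- Fortuin, C. M. and Kasteleyn, P. W. On the random-cluster model I. *Physica* 57, 1972.
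- Goldwasser, S., Gruber, D. F., Kalai, A. T., and Paradise, O. A theory of unsupervised translation motivated by understanding animal communication. arXiv:2211.11081, 2022.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.
- Hsieh, J.-T., Lee, D. Z., Mohanty, S., Putterman, A., and Zhang, R. Y. Sparsifying Cayley graphs on every group. Preprint, 2025.
- Jambulapati, A., Lee, J. R., Liu, Y. P., and Sidford, A. Sparsifying sums of norms. arXiv:2305.09049, 2023.
- Karger, D. R. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.* 24, 1999.
- Khanna, S., Putterman, A., and Sudan, M. Code sparsification and its applications. *SODA*, 2024.
- Li, X. Learning a group element from its action: Galois correspondences, optimal ERM, and an Abel–Ruffini threshold for the Natarajan dimension. arXiv:2610.18154, 2026.
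- McDiarmid, C. Clutter percolation and random graphs. *Math. Programming Study* 13, 1980.
- Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields* 166, 2016.
- Polyanskiy, Y. and Wu, Y. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195, 2018.
- Zhao, H., Hu, J., and Risteski, A. On learning language-invariant representations for universal machine translation. arXiv:2008.04510, 2020.

## A Deferred Proofs from Section 4

### A.1 Proof of Lemma 4.2

**The channel.** For $w\in[0,1]^{\mathcal Z_0}$, let $V(f)=(\sqrt{w(z)\mathcal D(z)}\,fz)_{z\in\mathcal Z_0}$. Draw $G$ from Haar measure and observe $Y_\gamma=\sqrt\gamma\,V(G)+\xi$, where $\xi$ is an independent standard Gaussian vector. Put $\Gamma=h/r^2$ and
$$\mu_z(\gamma)=\mathbb E\big\|Gz-\mathbb E[Gz\mid Y_\gamma]\big\|^2,\qquad B_w(z)=2\rho^2\int_0^\Gamma\mu_z(\gamma)\,d\gamma.$$
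An observation with smaller $\gamma$ can be simulated from one with larger $\gamma$, so $\mu_z$ is nonincreasing. Therefore
$$2\rho^2\mu_z(\gamma)\le B_w(z)/\gamma\qquad\text{for }0<\gamma\le\Gamma.\tag{10}$$

The identity of Guo, Shamai and Verdú (2005) states that, for a random vector $V$ with finite second moment,
$$I(V;\sqrt\Gamma V+\xi)=\frac12\int_0^\Gamma\mathbb E\big\|V-\mathbb E[V\mid\sqrt\gamma V+\xi]\big\|^2d\gamma .$$
It gives $\mathcal D[wB_w]=4\rho^2I(G;Y_\Gamma)$.

Let $G'$ be a nearest point to $G$ in a smallest $r$-cover of $\mathcal F$. Then $\|V(G)-V(G')\|\le r$. Given $G'$, compare the law of $Y_\Gamma$ with the Gaussian centred at $\sqrt\Gamma V(G')$. This yields
$$I(G;Y_\Gamma)\le\log\mathcal N(\mathcal F,r)+I(G;Y_\Gamma\mid G')\le h+\Gamma r^2/2=3h/2.$$
Thus $\mathcal D[wB_w]\le\Lambda$ for every $w$.

**The weights.** The posterior of $G$ has Haar density proportional to $\exp(-\|Y_\gamma-\sqrt\gamma V(f)\|^2/2)$. By this formula and bounded convergence, $B_w(z)$ is continuous in $w$. Brouwer's theorem gives a $w$ with
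$$w(z)=\frac{\theta}{\max\{\theta,B_w(z)\}}\qquad\text{for all }z\in\mathcal Z_0.$$
Put $\beta=wB_w$. Then $\beta\le\theta$, with equality wherever $w<1$. Hence $\theta\,\mathcal D(w<1)\le\mathcal D[\beta]\le\Lambda$.

**The measures.** Draw $W$ from Haar measure and set $Y=\sqrt\gamma V(Wg)+\xi$. Draw $\widehat G$ from the posterior above, evaluated at $Y$. Let $Q_g^\gamma$ be the law of $W^{-1}\widehat G$.

The passage from $(W,Y)$ to this output does not depend on $g$. Data processing gives
$$\mathrm{KL}(Q_g^\gamma\|Q_{\mathrm{id}}^\gamma)\le\frac\gamma2\,\mathbb E\|V(Wg)-V(W)\|^2\le\frac\gamma2\,\mathcal D[X_g^2].$$
Since $Wg$ is Haar distributed, $Wg$ and $\widehat G$ are independent posterior draws given $Y$. So $\mathbb E\|\widehat Gz-Wgz\|^2=2\mu_z(\gamma)$. By (3), invariance and (10),
$$\mathbb E_{f\sim Q_g^\gamma}(X_f(z)-X_g(z))^2\le w(z)\,\mathbb E\,d_{\mathcal F}(\widehat Gz,Wgz)^2\le2\rho^2w(z)\mu_z(\gamma)\le\frac{\beta(z)}\gamma.\qquad∎$$

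### A.2 Proof of Lemma 4.1

Moving $z$ by at most $r$ changes every $\ell_g(z)$ by at most $2\rho r$. We may therefore round $\mathcal Z$ to a finite $r$-net, prove the lemma for the rounded distribution, and take the preimage of the resulting set. So assume that $\mathcal D$ has finite support.

Put
$$\Lambda=6\rho^2h,\qquad x=\log(1/\delta)+C_1\log\Lambda,\qquad\theta=\frac{c_1n}{\log^2\Lambda+x},$$
where the absolute constants $C_1\ge1$ and $c_1\le1$ are chosen at the end. Apply Lemma 4.2 and let $A=\{w=1\}$. Then $\mathcal D(A^c)\le\Lambda/\theta$, as required. Since $\ell_g\mathbf 1_A\le X_g\le\ell_g$, it suffices to prove
$$\mathcal D[X_g^2]\le C\big(S[X_g^2]+\rho^2r^2\big)\qquad\text{for all }g.\tag{11}$$

On $[0,1]$ we have $\exp(-y)\le1-y/2$ and $\exp(y)\le1+2y$. So every $\varphi$ with values in $[0,1]$ satisfies
$$\mathbb E\exp\big(n'(\tfrac12\mathcal D[\varphi]-S[\varphi])\big)\le1,\qquad\mathbb E\exp\big(n'(S[\varphi]-2\mathcal D[\varphi])\big)\le1.\tag{12}$$
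Call an event *likely* if it fails with probability at most $\exp(-x)$. The second bound, applied to $\beta/\theta$, shows that the event
$$S[\beta]\le2\Lambda+\theta x/n\le3\Lambda\tag{13}$$
is likely.

**Step 1: There are few scales.** Write $|g|=\mathcal D[X_g^2]^{1/2}$. By (3), this is symmetric and subadditive. Call $t\in2^{\mathbb Z}$ *occupied* if $t\ge32\rho r$ and some $g$ has $t/2<|g|\le t$.

Select every third occupied value, starting from the largest. This gives $f_1,\dots,f_p$ with $|f_{i+1}|\le|f_i|/4$ and $|f_i|>16\rho r$. If two ordered subproducts $\sigma,\sigma'$ first differ at index $i$, then
$$\rho\|\sigma-\sigma'\|_\infty\ge|\sigma^{-1}\sigma'|\ge|f_i|-2\sum_{j>i}|f_j|\ge|f_i|/3>2\rho r.$$
Thus $2^p\le\mathcal N(\mathcal F,r)$, and at most $5h$ values are occupied.

Maps with $|g|\le32\rho r$ satisfy (11) trivially. Fix an occupied $t$, and let $g$ range over the maps with $t/2<|g|\le t$.

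**Step 2: A pointwise bound.** We claim that $X_g\le6t\sqrt\theta$. Take $\gamma=t^{-2}\le h/r^2$. By (6) and Pinsker's inequality, $Q_g^\gamma$ and $Q_{\mathrm{id}}^\gamma$ are within $1/2$ in total variation. By (6) and Markov's inequality, the events
$$\{f:|X_f(z)-X_g(z)|\le3t\sqrt\theta\}\quad\text{and}\quad\{f:X_f(z)\le3t\sqrt\theta\}$$
have probability at least $8/9$ under these two measures respectively. If they were disjoint, the total variation would be at least $7/9$. So they intersect, which proves the claim.

Let $a_0=t\sqrt{\theta/\Lambda}$. Call $a=2^ja_0$, for an integer $j\ge0$, a *level* if $a<6t\sqrt\theta$. There are $J=O(\log\Lambda)$ levels. Summing over them,
$$\sum_aa^2\le48\theta t^2,\qquad X_g^2\le\min\{X_g,a_0\}^2+4\sum_aa^2\mathbf 1\{X_g>a\}.\tag{14}$$

**Step 3: Small values.** Apply (12) to $\varphi_f=\min\{X_f,a_0\}^2/a_0^2$, for each $f$ in a smallest $r$-cover of $\mathcal F$. By a union bound, it is likely that all these $f$ satisfy $\mathcal D[\varphi_f]\le2S[\varphi_f]+2(h+x)/n$. Each $X_g$ is uniformly within $\rho r$ of some such $X_f$. Hence
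$$\mathcal D\big[\min\{X_g,a_0\}^2\big]\le8S[X_g^2]+10\rho^2r^2+\frac{4a_0^2(h+x)}n.\tag{15}$$
The last term is at most $8\theta t^2x/n$.

This step uses nothing from Lemma 4.2. Taken with $w=1$, $a_0=2M$ and $x=\log(K^2/\delta)$ on each edge, it proves (5).

**Step 4: Large values.** Fix a level $a$, and put $\gamma=128\theta/a^2$. This value is allowed in Lemma 4.2, since $\gamma\le768\rho^2h/t^2\le h/r^2$.

Let $k\ge1$ be an integer, to be chosen in Step 5. For $\mathbf f=(f_1,\dots,f_{2k})\in\mathcal F^{2k}$, let $U_{\mathbf f}(z)$ be the indicator that $X_{f_i}(z)>3a/4$ for at least $k$ indices $i$. Write $\mathbf Q_g=(Q_g^\gamma)^{\otimes2k}$.

Under $\mathbf Q_g$, each index has $|X_{f_i}(z)-X_g(z)|>a/4$ with probability at most $\beta(z)/(8\theta)$, by (6). At least $k$ indices do so with probability at most
$$4^k\Big(\frac{\beta(z)}{8\theta}\Big)^k\le\frac{2^{-k}\beta(z)}\theta.$$
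Outside this event, $U_{\mathbf f}(z)=1$ if $X_g(z)>a$, and $U_{\mathbf f}(z)=0$ if $X_g(z)\le a/2$. Therefore
$$\mathbf 1\{X_g>a\}-\frac{2^{-k}\beta}\theta\ \le\ \mathbb E_{\mathbf Q_g}U_{\mathbf f}\ \le\ \mathbf 1\{X_g>a/2\}+\frac{2^{-k}\beta}\theta.\tag{16}$$

Put $\Psi(\mathbf f)=n'(\frac12\mathcal D[U_{\mathbf f}]-S[U_{\mathbf f}])$. By (12), Fubini and Markov's inequality, it is likely that $\mathbb E_{\mathbf Q_{\mathrm{id}}}\exp\Psi\le\exp(x)$. This event does not involve $g$. On it, the variational formula for relative entropy and (6) give, for all $g$ under consideration,
$$\mathbb E_{\mathbf Q_g}\Psi\le\mathrm{KL}(\mathbf Q_g\|\mathbf Q_{\mathrm{id}})+x\le k\gamma t^2+x.$$
Combining this with (13) and (16), we obtain
$$a^2\,\mathcal D(X_g>a)\le2a^2S[\mathbf 1\{X_g>a/2\}]+\frac{7\cdot2^{-k}\Lambda a^2}\theta+\frac{256k\theta t^2+2a^2x}n.\tag{17}$$

**Step 5: Summation.** Pointwise, $\sum_aa^2\mathbf 1\{X_g>a/2\}\le\frac{16}3X_g^2$. So (14), (15) and (17) give
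$$\mathcal D[X_g^2]\le C_2\big(S[X_g^2]+\rho^2r^2\big)+C_2t^2\Big(2^{-k}\Lambda+\frac{\theta(kJ+x)}n\Big),$$
where $C_2$ is absolute and does not depend on $k$, $C_1$ or $c_1$.

Choose $k=\lceil\log_2(16C_2\Lambda)\rceil$, so that $kJ=O(\log^2\Lambda)$. For small enough $c_1$, the last term is at most $t^2/8\le\mathcal D[X_g^2]/2$. Moving it to the left proves (11).

We used at most $1+5h(J+1)$ likely events. This number is at most $\Lambda^{C_1}$ for large enough $C_1$, so the total failure probability is at most $\delta$. ∎

### A.3 Proof of Lemma 4.3

Replace each edge $e$ by two opposite arcs, each independently open with probability $1-\exp(-n_et/2)$. Declare the edge open if either arc is open. This produces the open graph at time $t$.

Fix a root, and let $\mathcal B$ be the event that some vertex cannot be reached from it along open arcs. Explore the reachable set by testing only arcs that lead to vertices not yet reached. At most one arc of each edge is tested. The reachable set therefore has the law of the root's cluster at time $t/2$, an observation found in McDiarmid (1980). Hence $\Pr(\mathcal B)=\Pr(T_H>t/2)$.

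If $N(t)>k$, there are $k$ clusters that do not contain the root. For each of them, all entering arcs are closed, and this alone certifies $\mathcal B$. These $k$ sets of arcs are disjoint, because their heads lie in different clusters. The inequality of van den Berg and Kesten (1985) states that, under a product measure, monotone events of the same direction occur on disjoint sets of coordinates with probability at most the product of their probabilities. It gives $\Pr(N(t)>k)\le\Pr(\mathcal B)^k$. ∎
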